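# Quasi-polynomial certificates for time-dependent shortest paths with discounted waits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a driver who may wait for bounded times at the nodes of a time-dependent network and who minimizes only the time spent driving. Travel times are continuous, piecewise affine, consistent (FIFO) and at least 1. Optimal paths can have exponentially many arcs. Omer and Poss showed how to represent and evaluate them with a number of operations proportional to the largest inverse absolute value of a nonzero slope, which can be exponential in the input length. We remove this parameter. With $n$ nodes and $K$ breakpoints, some optimal solution consists of $(K+1)n^{\log n+O(1)}$ short paths and repeated cycles, and its cost can be computed in quasi-polynomially many arithmetic operations. Some instances with one breakpoint require $n^{\Omega(\log n)}$ such blocks. We then prove that the decision problem, with an additive tolerance given in binary, is complete for simultaneous nondeterministic time $N^{O(\log N)}$ and polynomial space, where $N$ is the input length. In particular, the exact decision problem is not in $\mathcal{NP}$, unless unsatisfiable 3-CNF formulas on $\nu$ variables can be recognized in nondeterministic time $2^{O(\sqrt\nu)}$.

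**keywords:** Time-dependent networks; Shortest paths; Waiting; Compact representation; Quasi-polynomial time.

## 1 Introduction

A driver who expects a traffic jam to clear may prefer to stop and do something useful in the meantime. If such stops are not regarded as lost time, the natural objective is the time spent on the road. Omer and Poss [13] introduced this problem under the name WTDSP, with a bound on each stop and a bound on the total wait.

Since each stop is bounded, it can pay to drive around a cycle in order to stop again, and an optimal solution may do so exponentially many times. It is therefore unclear whether an optimal solution can even be written down and checked efficiently. This is the question we address.

### Literature review

Waiting policies in time-dependent networks were studied by Orda and Rom [15]. For consistent piecewise affine travel times, minimizing travel time is polynomial when waiting is allowed only at the origin [5], and when only the total wait is bounded [14]. He et al. [8] classify several other penalties and limits on waiting.

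For WTDSP, Omer and Poss [13] prove $\mathcal{NP}$-hardness and point out that the problem may lie outside $\mathcal{NP}$. Their Theorem 1 gives a representation from which feasibility and cost are obtained in $O(\lambda r_{max}^2m^3\log C_{max})$ operations. Here $m$ is the number of arcs, $r_{max}$ bounds the number of pieces of a travel time function, $C_{max}$ bounds its values, and $\lambda$ is the largest inverse absolute value of a nonzero slope. Their representation lists every traversal of a non-constant piece, and it is pseudo-polynomial in general.

Our tools come from two other lines of work. The first concerns the best order in which to compose affine maps. The exchange rule for two consecutive maps is classical in time-dependent scheduling and is studied in general by Kawase et al. [10]. In a related spirit, Bodart [1] reduces rational subsets of the Heisenberg group to bounded languages.

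The second concerns parametric shortest paths. Their number is at most $n^{\log n+O(1)}$ by a halving argument of Gusfield [7], which Gajjar and Radhakrishnan [6] combine with Davenport–Schinzel sequences. It can reach $n^{\Omega(\log n)}$ by constructions of Carstensen [3] and of Mulmuley and Shah [12]. We borrow the halving argument in Lemma 3 and adapt the latter construction in Lemmas 6 and 7.

### Our contributions

All results hold for both real and integer waits, under the assumptions of [13] recalled in Section 2.

Our first result (Theorem 1) is a representation whose number of blocks does not depend on the slopes. It is evaluated in $O(m\,r_{max}\,n^{6+\log n}\log(2C_{max}))$ operations. The factor $\lambda$ in the bound of [13] can thus be replaced by $\min\{\lambda,n^{\log n+O(1)}\}$, which lowers the worst case from exponential to quasi-polynomial. The new ingredient is an exchange rule for two distant subpaths of the same solution.

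Our second result (Theorem 2) shows that the number of blocks is optimal up to the constant factor in the exponent.

Our third result (Theorem 3) concerns arbitrary certificates in the Turing model. With an additive tolerance, which may be exponentially small, the decision problem is complete for simultaneous nondeterministic time $N^{O(\log N)}$ and polynomial space. The hardness also applies to the exact problem. Under a complexity assumption, this answers the question of membership in $\mathcal{NP}$ negatively (Corollary 1). We do not prove the matching Turing upper bound for tolerance zero.

### Organization of the article

Section 2 defines the problem. Section 3 constructs the representation, and Section 4 verifies it with bounded precision. Section 5 proves the lower bound on its size, and Section 6 proves the completeness result.

## 2 Problem definition and notations

Let $G=(V,E)$ be a directed graph with $n$ nodes and $m$ arcs. It may have loops but has no parallel arcs, and its destination $d$ is reachable from its origin $o$. The travel time $C_e:\mathbb R_+\to\mathbb R_+$ of arc $e$ is continuous. It consists of at most $r_{max}\ge1$ affine pieces with rational data, followed by a constant piece. We write $C_{max}=\max_{e,t}C_e(t)$. Numbers are encoded in binary, $N$ is the input length, and logarithms are in base 2.

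**Assumption 1.** $C_e(t)\ge1$ for all $e$ and $t$.

**Assumption 2** (Consistency)**.** Every slope is at least $-1$.

We are also given nonnegative integers $W$ and $W_v$, $v\in V$. A solution is a path $p=(v_1=o,\dots,v_{|p|}=d)$, in which nodes may repeat, with waits $w_k\in[0,W_{v_k}]$ of sum at most $W$. Its departure times are $t_1=w_1$ and $t_{k+1}=t_k+C_{v_kv_{k+1}}(t_k)+w_{k+1}$, and its cost is
$$T(p,w)=t_{|p|}-\sum_kw_k. \tag{1}$$
WTDSP asks for the minimum cost $\mathrm{opt}$, and WTDSP$^I$ for the minimum cost $\mathrm{opt}^I$ with integer waits. A simple path costs less than $nC_{max}$, so only paths with at most $nC_{max}$ arcs matter. Both minima are therefore attained.

A *step* $s=(e,w)$ traverses $e=(u,v)$ and then waits $w\in[0,W_v]$. The step and its wait are *extreme* if $w\in\{0,W_v\}$. A *word* is a sequence of steps whose arcs form a path, and a *factor* is a contiguous part of a word. A solution is thus an initial wait followed by a word. A word $Y$ started at time $t$ ends at a time $F_Y(t)$. By Assumption 2, $F_Y$ is nondecreasing.

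A *block* is a word $Y^k$, where $Y$ has at most $n$ steps and is closed if $k>1$. It is stored as $Y$ and its *multiplicity* $k$. A *representation* of a solution consists of its initial wait and a list of blocks whose concatenation is its word.

Let $0=\tau_0<\tau_1<\dots<\tau_K$ be the breakpoints of all the functions $C_e$, and let $\tau_{K+1}=\infty$. We have $K\le mr_{max}$. The intervals $I_j=[\tau_j,\tau_{j+1})$ are the *periods*. For a step $s$, let $f_s^j$ be the affine map that agrees with $F_s$ on $I_j$. For a word $Y$, let $f_Y^j$ be the composition of these maps along $Y$.

## 3 Compact representation for arbitrary slopes

As in [13], we count arithmetic operations and comparisons in this section. Let
$$\Phi=2n^2(4n)^{\lceil\log n\rceil}\le 8n^{5+\log n}.$$

**Theorem 1.** *WTDSP and WTDSP$^I$ each have an optimal solution with at most $2K+3$ non-extreme waits that is represented by at most $4(K+1)(\Phi+1)$ blocks, of multiplicities at most $nC_{max}$. The feasibility and the cost of any candidate solution represented within these bounds can be computed in $O\big((K+1)\,n^{6+\log n}\log(2C_{max})\big)$ operations.*

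The proof uses three lemmas. The first allows us to work with affine maps inside a period.

**Lemma 1.** *Let $t\in I_j$. If $F_Y(t)<\tau_{j+1}$ or $f_Y^j(t)<\tau_{j+1}$, then $F_Y(t)=f^j_Y(t)$. If $f^j_Y(t)\ge\tau_{j+1}$, the same inequality holds for every word that has $Y$ as a prefix.*

*Proof.* The true and the affine sequences of times agree up to and including their first term that is at least $\tau_{j+1}$. From then on both stay at least $\tau_{j+1}$, because the maps are nondecreasing and $f_s^j(\tau_{j+1})=F_s(\tau_{j+1})>\tau_{j+1}$. □

A *rearrangement* of a word is a word with the same endpoints and the same multiset of steps. In particular, it has the same total wait.

**Lemma 2.** *For every word $\Pi$ and every period $I_j$, there is a rearrangement $\Pi^*$ such that $f^j_{\Pi^*}\le f^j_\Pi$ and the following hold.*

1. *If $Z$ is a simple cycle and $ZYZ$ is a factor of $\Pi^*$, then $Y$ is a possibly empty power of $Z$.*
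2. *If $P\ne P'$ have the same length and the same endpoints, then $\Pi^*$ has no four disjoint factors that read $P,P',P,P'$ from left to right.*

*Proof.* Measure time from $\tau_j$ and write $f^j_Y(t)=a_Yt+b_Y$. Every step has $a_s\ge0$ and $b_s\ge1$, and
$$a_{YZ}=a_Ya_Z,\qquad b_{YZ}=a_Zb_Y+b_Z. \tag{2}$$
All rearrangements of $\Pi$ have the same coefficient $a$, so we look for one that minimizes $b$.

We first break ties. Regard
$$b_{s_1\cdots s_l}=\sum_i b_{s_i}\prod_{i'>i}a_{s_{i'}}$$
as a polynomial in the variables $a_s,b_s$. It has one monomial of each degree $1,\dots,l$, and the monomial of degree $l-i+1$ identifies $s_i$. Distinct words therefore give distinct polynomials. Hence an arbitrarily small perturbation makes all $a_s,b_s$ positive and gives distinct values of $b$ to the finitely many rearrangements of $\Pi$.

Let $\Pi^*$ be the minimizer for the perturbed data. If the perturbation is small enough, $\Pi^*$ is also a minimizer for the original data. We use the perturbed data in the rest of the proof. By (2), if $Y$ is a factor of $\Pi^*$ and $Y'\neq Y$ is a rearrangement of $Y$, then
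$$b_Y<b_{Y'}. \tag{3}$$

For a nonempty word $Y$, set $\sigma(Y)=(a_Y-1)/b_Y$. From (2),
$$b_{ZY}-b_{YZ}=b_Yb_Z\big(\sigma(Y)-\sigma(Z)\big).$$
Thus, if $Y$ and $Z$ are nonempty closed words and $YZ$ is a factor of $\Pi^*$, then
$$\sigma(Y)\ge\sigma(Z),\quad\text{with equality only if } YZ=ZY. \tag{4}$$

For the first property, suppose that $Y$ is nonempty. Then (4) gives $\sigma(Z)\ge\sigma(Y)\ge\sigma(Z)$, so $YZ=ZY$. Commuting words are powers of a common word [11]. The steps of $Z$ are distinct, so this word is $Z$.

For the second property, let $P$ and $P'$ end at node $v$, and define the affine function
$$\psi(x)=(a_Pb_{P'}-a_{P'}b_P)\,x+a_P-a_{P'}.$$
Consider a factor $PRP'$ and put $Z=RP'$, which is closed at $v$. By (2),
$$b_{PRP'}=a_Zb_P+b_Z,\qquad a_{P'}b_{P'RP}=a_P\big((a_Z-1)b_{P'}+b_Z\big)+a_{P'}b_P,$$
and therefore
$$a_{P'}\,(b_{P'RP}-b_{PRP'})=b_Z\,\psi(\sigma(Z)).$$
The word $P'RP$ is a rearrangement of $PRP'$ and differs from it, so (3) yields $\psi(\sigma(Z))>0$. Exchanging the roles of $P$ and $P'$ replaces $\psi$ by $-\psi$.

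Now suppose that $P,P',P,P'$ occur disjointly in this order. Their four ends delimit three consecutive closed words $Z_1,Z_2,Z_3$. The signs of $\psi$ at $\sigma(Z_1),\sigma(Z_2),\sigma(Z_3)$ are $+,-,+$. But $\sigma(Z_1)\ge\sigma(Z_2)\ge\sigma(Z_3)$ by (4), and $\psi$ is affine. This is a contradiction. □

**Lemma 3.** *A word of extreme steps that has the two properties of Lemma 2 is a concatenation of at most $2\Phi+1$ blocks.*

*Proof.* Consider families of disjoint factors that have length $\ell$, have the same endpoints, and are pairwise distinct as words. Let $\chi(\ell)$ be the largest size of such a family. Each arc carries at most two extreme steps, so $\chi(1)\le2$.

For $\ell\ge2$, cut each member of a family into halves of lengths $\ell_1=\lceil\ell/2\rceil$ and $\ell_2=\lfloor\ell/2\rfloor$. Group the members by their middle node, and list each group from left to right. Within a group, the first halves take at most $\chi(\ell_1)$ values and contain no alternation $P,P',P,P'$. A sequence on $c$ symbols without such an alternation changes value at most $2c-2$ times [4]. The same applies to the second halves. Consecutive members differ in at least one half, so
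$$\chi(\ell)\le 2n\big(\chi(\ell_1)+\chi(\ell_2)\big).$$
By induction, $\chi(\ell)\le2(4n)^{\lceil\log\ell\rceil}$.

Now follow the word until a node is repeated for the first time. The prefix read is $PZ$, where $P$ is a possibly empty simple path and $Z$ is a simple cycle. Remove the longest prefix of the form $PZ^k$ and iterate. This writes the word as
$$P_1Z_1^{k_1}\cdots P_cZ_c^{k_c}P_{c+1},$$
where every $P_i$ is a simple path.

If $Z_i=Z_{i'}$ with $i<i'$, the first property shows that $Z_i^{k_i}$ is followed by another copy of $Z_i$, contrary to the choice of $k_i$. The $Z_i$ are thus distinct, and they have disjoint occurrences. There are $n$ choices for their first node and $n$ for their length, so $c\le\Phi$. □

*Proof of Theorem 1.* Take an optimal solution and a period $I_j$ in which some step starts. The steps that start in $I_j$ are consecutive. Let $Y$ consist of all of them but the last, and let $t$ be the starting time of $Y$. Then $F_Y(t)=f_Y^j(t)<\tau_{j+1}$.

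Keep the arcs of $Y$ and the sum of its waits fixed. The value $f^j_Y(t)$ is affine in the waits, which range over a box intersected with a hyperplane. It is minimized at a vertex, where at most one wait is not extreme. If the sum of the waits is an integer, this vertex is integer.

We obtain two words of extreme steps separated by at most one other step. Rearrange both words by Lemma 2 and call the result $Y'$. Then $f^j_{Y'}(t)\le F_Y(t)<\tau_{j+1}$, so $F_{Y'}(t)\le F_Y(t)$ by Lemma 1.

Make this replacement in all periods. By monotonicity, the final time does not increase. The total wait is unchanged, so the new solution is feasible and, by (1), optimal. By Lemma 3, each period contributes at most $2(2\Phi+1)+2$ blocks. It also contributes at most two non-extreme waits, and the initial wait may be one more. The number of steps is still at most $nC_{max}$. This proves the first statement.

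Now take a representation with $q$ blocks. Incidences, individual waits and the total wait are checked in $O(qn)$ operations. To obtain the final time, we process the blocks in order.

Suppose that $Y^k$ remains to be processed from time $t\in I_j$. Compute $f=f_Y^j$ and its iterates $f^2,f^4,f^8,\dots$. Use them to find the largest $k'\le k$ with $f^{k'}(t)<\tau_{j+1}$. By Lemma 1, this condition is monotone in $k'$, and $f^{k'}(t)$ is the true time after $k'$ repetitions. If $k'<k$, process one more repetition step by step, which leads to a later period, and continue.

Each such stage takes $O(n+\log k)$ operations and either finishes a block or changes period. Keeping track of the current piece of each arc takes $O(m(K+1))$ operations overall. The total is
$$O\big((q+K)(n+\log(nC_{max}))+m(K+1)\big),$$
which is within the stated bound. The cost then follows from (1). □

## 4 Verification with bounded precision

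The exact times computed above can have exponentially many bits. In the Turing model we therefore consider the promise problem GAP-WTDSP. Its input is an instance together with rationals $\theta$ and $\epsilon>0$. The answer must be *yes* if $\mathrm{opt}\le\theta$ and *no* if $\mathrm{opt}>\theta+\epsilon$. We define GAP-WTDSP$^I$ in the same way.

Let $\mathcal Q$ be the class of problems accepted by a nondeterministic Turing machine that runs simultaneously in time $N^{O(\log N)}$ and space $N^{O(1)}$. We have $\mathcal{NP}\subseteq\mathcal Q\subseteq\mathrm{PSPACE}$.

**Proposition 1.** *GAP-WTDSP and GAP-WTDSP$^I$ are in $\mathcal Q$.*

We first show that the amplification of an error is bounded independently of the length of the word. Let $\bar a\ge1$ be the largest slope of a map $t\mapsto t+C_e(t)$.

**Lemma 4.** *For every word $Y$, the map $F_Y$ is $\Gamma$-Lipschitz, where $\Gamma=\big(\bar a^2(1+\tau_K)\big)^K$.*

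*Proof.* The right derivative of $F_Y$ at a given time is the product of the right derivatives of its steps at their starting times. Steps that start in $I_K$ contribute a factor 1.

For $j<K$, the first and the last steps that start in $I_j$ contribute at most $\bar a^2$. Let $f$ be the affine map of the steps between them, if there are any. It sends some time $t\ge\tau_j+1$ to a time below $\tau_{j+1}$, and $f(\tau_j)\ge\tau_j$. Its slope is therefore at most $\tau_{j+1}-\tau_j\le\tau_K$. □

*Proof of Proposition 1.* Let $q=4(K+1)(\Phi+1)$ and $\mu=(q+K)(2n+1)$. Choose a power of two $\xi\le1/2$, of polynomial length, with
$$(2\mu\Gamma+2K+3)\,\xi\le\epsilon.$$

The machine guesses waits that are multiples of $\xi$, or integers for WTDSP$^I$. It stores the current node, the total wait $\omega$, and an estimate $\hat t$ of the time. It guesses the initial wait, sets $\hat t$ and $\omega$ to it, and then guesses at most $\mu$ moves of two kinds.

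- A single step $s$. The new estimate is $F_s(\hat t)$ rounded up to a multiple of $\xi$.
- A block $Y^k$ with $k\le nC_{max}$. Let $\hat t\in I_j$ and $f=f^j_Y$. The new estimate is a multiple of $\xi$ in $[f^k(\hat t),f^k(\hat t)+2\xi]$. The move is legal only if this estimate is below $\tau_{j+1}$.

It accepts if it ends at $d$ with $\omega\le W$ and $\hat t-\omega\le\theta+\epsilon$.

Each move takes polynomial time. Indeed, if $f$ has slope $a$, then
$$f^k(\hat t)=\hat t+(f(\hat t)-\hat t)(1+a+\dots+a^{k-1}).$$
If $a>1$, then $j<K$ and a legal move has $a^{k-1}\le\tau_K$. The required powers thus have polynomially many bits before the binary point. Repeated squaring with polynomial precision computes them accurately enough, and the branch is abandoned on overflow. The machine therefore obeys the bounds that define $\mathcal Q$.

By Lemma 1 and monotonicity, $\hat t$ is never below the true time. Acceptance thus implies that some solution costs at most $\theta+\epsilon$.

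Conversely, suppose that the optimum is at most $\theta$. Take the solution of Theorem 1 and round its waits down to multiples of $\xi$. The final time does not increase, so the cost increases by at most $(2K+3)\xi$.

The machine can follow each block as follows. It performs in one move as many of the remaining repetitions as keep the affine image of $\hat t$ below $\tau_{j+1}-2\xi$, possibly none. It then performs up to two repetitions step by step. Unless the block ends, the first of these reaches $\tau_{j+1}-2\xi$ by Lemma 1, and the second reaches $\tau_{j+1}$ by Assumption 1. This procedure is used at most $q+K$ times, so $\mu$ moves suffice. By Lemma 4, the final estimate exceeds the true time by at most $2\mu\Gamma\xi$, and the machine accepts. □

## 5 Quasi-polynomially many blocks are needed

**Theorem 2.** *For infinitely many $n$, there is an instance with $n$ nodes, $K=1$ and encoding length polynomial in $n$ in which every representation of an optimal solution of WTDSP or WTDSP$^I$ has at least $n^{(\log n)/16-2}$ blocks.*

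We build these instances through two auxiliary problems, which also serve in Section 6.

A *timed graph* is a directed multigraph with a base node $o$ and a horizon $D>0$. Each arc $e$ has a duration $\delta_e>0$ and costs $\alpha_e+\beta_ez$ when it is entered at clock value $z$. All data are rational, and the clock starts at 0. A path is *punctual* if it goes from $o$ to $o$ and has total duration exactly $D$.

**Lemma 5.** *Given a timed graph and a rational $\theta$, one can build in polynomial time an instance of WTDSP with $K=1$ and an integer $\theta'$ with the following properties. Its graph is obtained by subdividing every arc and adding an arc $(o,d)$, and:*

1. *if some punctual path costs at most $\theta$, then $\mathrm{opt}=\mathrm{opt}^I=\theta'$;*
2. *every solution of cost at most $\theta'+1$ follows a punctual path of cost at most $\theta$ and then takes $(o,d)$.*

*Proof.* After scaling the clock and the costs, all data and $\theta$ are integers. Let $A$ be the maximum of $1$, $|\theta|$ and the numbers $|\alpha_e|+|\beta_e|(D+1)$. Set
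$$M=20A^2D^2,\qquad W=MD,\qquad \tau=3MD+4\theta+1,\qquad \theta'=\tau+1-W.$$
The node that subdivides $e$ has waiting bound $M\delta_e$, and all other nodes have bound 0. The first half of $e$ has travel time
$$M\delta_e+4\Big(\alpha_e+\beta_e\,\frac{\min(t,\tau)}{3M}\Big), \tag{5}$$
and the second half has travel time $M\delta_e$. The arc $(o,d)$ has travel time $\max(1,\tau+1-t)$. Since $0<\tau\le3M(D+1)$, the second term of (5) has absolute value at most $4A$. Assumptions 1 and 2 hold by the choice of $M$.

Consider a solution that follows a path $P$ of the timed graph, waits $\omega$ in total, and enters $(o,d)$ at time $t'$. Its cost is
$$\max(t',\tau)+1-\omega\ \ge\ \theta'. \tag{6}$$

Suppose that $P$ is punctual and that $\omega\ge W-1$. The path has at most $D$ arcs, and its waits fall short of their bounds by at most 1 in total. An arc that $P$ enters at clock value $z\le D-1$ is therefore entered by the solution within $5AD$ of time $3Mz$, and hence before $\tau$. The second term of (5) then differs from $4(\alpha_e+\beta_ez)$ by at most $20A^2D/(3M)=1/(3D)$. Summing over the arcs gives
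$$|\,t'-\omega-2MD-4\,\mathrm{cost}(P)\,|\le1/3. \tag{7}$$

If $P$ is punctual and costs at most $\theta$, wait as long as allowed at every node. Then $\omega=W$, and (7) gives $t'<\tau$. Equality holds in (6), which proves the first claim.

Now let a solution cost at most $\theta'+1$. By (6), $\omega\ge W-1$ and
$$t'-\omega\le\theta'=2MD+4\theta+2.$$
Let $D'$ be the duration of $P$. From $\omega\le MD'$ we get $D'\ge D$. From $t'-\omega\ge(2M-4A)D'$ and $(2M-4A)(D+1)>\theta'$ we get $D'\le D$. So $P$ is punctual, and (7) gives $4\,\mathrm{cost}(P)\le4\theta+7/3$. Since the cost is an integer, it is at most $\theta$. □

We next describe a small graph in which a shortest path reads many digits of the clock. It is a variant of the graphs of [3, 12], arranged to give exact control of the weights.

Fix $h\ge1$, and let $B=2^h$ and $X=B^h=2^{h^2}$. Write each integer $x\in[0,X)$ as $x=\sum_{j=1}^hx_jB^{h-j}$, with digits $x_j\in\{0,\dots,B-1\}$.

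The *decoder* has nodes $(k,i)$ with $0\le k\le B-1$ and $0\le i\le k(B-1)$. For $k\ge1$, its *layer* $k$ consists of the arcs $(k-1,i)\to(k,i+r)$ with $r\in\{0,\dots,B-1\}$. Such an arc *reads* $r$. The second coordinate of a node is thus the sum of the digits read so far. A *traversal* is a path from $(0,0)$ through all layers. The decoder has at most $B^3$ nodes and $B^4$ arcs.

Let $\mathcal L_0$ be the empty sequence and let $\mathcal L_j=(\mathcal L_{j-1},j,\mathcal L_{j-1})$. The *level* of layer $k$ is the $k$-th term of $\mathcal L_h$. A *$j$-segment* is the set of layers of one of the $2^{h-j}$ copies of $\mathcal L_j$ in $\mathcal L_h$. Its central layer has level $j$, and its other layers have smaller levels. Let $P_x$ be the traversal that reads $x_j$ in every layer of level $j$.

In the next three lemmas, polynomial time means polynomial in $B$ and in the length of the data.

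**Lemma 6.** *Let $J$ be a $j$-segment and $Q$ a rational polynomial of degree at most 2 in $j$ variables. One can compute in polynomial time arc weights, zero outside $J$, with the following property. Any traversal that reads $y_l$ in all layers of level $l$ of $J$, for $l=1,\dots,j$, has weight $Q(y_1,\dots,y_j)$.*

*Proof.* We use induction on $j$. The constant term and the terms in $y_j$ and $y_j^2$ are charged to the central layer.

For $l<j$, let $k^-$ be the last layer of level $l$ before the center, and $k^+$ the first one after it. The levels strictly between them are $(\mathcal L_{l-1},j,\mathcal L_{l-1})$. Give weight $-ri$ to the arc that reads $r$ and enters $(k^-,i)$. Give weight $ri$ to the arc that reads $r$ and leaves $(k^+-1,i)$. On the traversals considered, these weights add up to
$$y_l\Big(y_j+\sum_{i<l}2^{l-i}y_i\Big).$$
Multiples of these weightings supply all the terms $y_ly_j$ of $Q$. What remains is a polynomial of degree at most 2 in $y_1,\dots,y_{j-1}$, and it is zero if $j=1$. For $j>1$, one recursive call on the left $(j-1)$-segment of $J$ supplies it. □

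In particular, any polynomial of degree at most 2 in the digits of $x$ is the weight of $P_x$ under some weighting. Applying the lemma to each coefficient, we may also let $Q$ and the weights depend affinely on a parameter $u$.

**Lemma 7.** *One can compute in polynomial time arc weights $\gamma(u)$, affine in $u$, and polynomials $g_0$ and $g_1$ in the digits, of degrees at most 2 and 1, such that:*

1. *the formulas $g(u)=g_0(x)+g_1(x)u$ for $u\in[x,x+1]$ define a continuous function on $[0,X]$;*
2. *if $|u-x-\frac12|\le\frac14$, then $P_x$ has weight $g(u)$ and every other traversal has weight at least $g(u)+1$.*

*Proof.* For an integer $y$, let
$$Q_j(y,u)=B^{h-j}\,\frac{y(y+1)}2-yu,\qquad \varphi_j(u)=\min_{y\in\mathbb Z}Q_j(y,u).$$
We have $Q_j(y,u)-Q_j(y-1,u)=B^{h-j}y-u$. Hence, for all $u\in[x,x+1]$, the minimum is attained at $y=\sum_{l\le j}x_lB^{j-l}$. If $|u-x-\frac12|\le\frac14$, every other integer gives a value larger by at least $\frac14$.

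Apply Lemma 6 to $Q_j\big(\sum_{l\le j}y_lB^{j-l},u\big)$ on each $j$-segment, and let $\gamma_j(u)$ be the sum of these weightings. By summing absolute values over the arcs, compute $\Omega\ge1$ that bounds the absolute $\gamma_j(u)$-weight of all traversals, for all $j$ and all $u\in[0,X]$. Set
$$\Lambda_j=8(16\Omega+1)^{h-j},\qquad \gamma=\sum_j\Lambda_j\gamma_j,\qquad g=\sum_j\Lambda_j2^{h-j}\varphi_j.$$
The first claim holds, and $P_x$ has weight $g(u)$ on $[x,x+1]$.

Let $P\neq P_x$ be a traversal, and let $j$ be the smallest level at which it reads a wrong digit. For $l<j$, the two traversals have the same $\gamma_l$-weight. In each $j$-segment, $P$ reads the correct digits outside the center, so Lemma 6 applies to $P$. Its $\gamma_j$-weight thus exceeds that of $P_x$ by at least $\frac14$. The difference of the total weights is at least
$$\frac{\Lambda_j}4-2\Omega\sum_{l>j}\Lambda_l\ \ge\ \frac{\Lambda_j}8\ \ge\ 1.$$
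□

A *counter system* is a directed multigraph with a base node. Each arc $e$ has an integer increment $s_e$ and a cost $\pi_e(k,S)$, which is a rational polynomial of degree at most 1 in each variable. A *run* is a path $e_0,\dots,e_{X-1}$ from the base to the base whose counter values $S_k=\sum_{i<k}s_{e_i}$ satisfy $S_X=0$. Its cost is $\sum_k\pi_{e_k}(k,S_k)$.

**Lemma 8.** *Given a counter system and $h$, one can build in polynomial time a rational $\theta$ and a timed graph, with one decoder for each arc of the system, such that:*

1. *the minimum cost of a punctual path is $\theta+\kappa c^*$, where $\kappa>0$ and $c^*$ is the minimum cost of a run, or $+\infty$ if there is no run;*
2. *every punctual path of minimum cost uses the traversals $P_0,\dots,P_{X-1}$ in this order.*

*Proof.* Replace each arc $e$ by a decoder whose node $(0,0)$ is the tail of $e$. Join each node $(B-1,i)$ to the head of $e$ by an exit arc of cost 0. The decoder arcs have duration $1/B$ and the exit arcs have duration $1/B+\eta s_e$, where $\eta>0$ will satisfy $\eta|s_e|\le1/(4X)$ for all $e$. The horizon is $X$.

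Crossing the copy of $e$ takes $1+\eta s_e$. Fewer than $X$ crossings thus take less than $X$, and more than $X$ crossings take more. So the punctual paths are exactly those that project to runs.

Let $u$ be the clock value on entering a decoder, plus $\frac12$. In a given layer, $u$ differs from the current clock value by a constant, so weights affine in $u$ are admissible costs. At crossing $k$ of a punctual path we have $u=k+\frac12+\eta S_k$, with $|\eta S_k|\le\frac14$.

By Lemma 6, there are weightings $\gamma'_e$ and $\gamma''_e(u)$ under which $P_x$ has respective weights
$$s_e\,g(x+1)\qquad\text{and}\qquad \pi_e\Big(x,\frac{u-x-\frac12}{\eta}\Big).$$
Indeed, both expressions are affine in $u$ and have degree at most 2 in the digits of $x$. The copy of $e$ receives the costs
$$\gamma(u)+\eta\gamma'_e+\kappa\gamma''_e(u).$$
The weighting $\gamma'_e$ does not depend on $\eta$. We can therefore choose first $\eta$ and then $\kappa$, both of polynomial length, so that each of the last two terms has absolute weight at most $\frac15$ on every traversal, for all $u\in[0,X]$.

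By Lemma 7, $P_k$ is then the unique cheapest traversal at crossing $k$. The choice of a traversal does not affect the clock, which proves the second claim.

On $[k,k+1]$, the function $g$ has slope $g(k+1)-g(k)$. Since $S_{k+1}=S_k+s_{e_k}$, crossing $k$ costs
$$g(k+\tfrac12)+\eta\big(g(k+1)S_{k+1}-g(k)S_k\big)+\kappa\,\pi_{e_k}(k,S_k).$$
The middle terms sum to zero because $S_0=S_X=0$. The first claim follows with $\theta=\sum_{k<X}g(k+\frac12)$. This is the sum of a quadratic polynomial over all digit vectors, so it can be computed in polynomial time, one monomial at a time. □

*Proof of Theorem 2.* Apply Lemmas 8 and 5 to the counter system that consists of one loop with increment 0 and cost 0. The instance has $B\le n\le3B^4$ nodes and encoding length polynomial in $B$. Every optimal solution uses all of $P_0,\dots,P_{X-1}$. It therefore contains $X$ distinct simple cycles, all of length $2B\le n$.

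In a word with $q$ blocks, at most $n$ distinct factors of this length lie inside a given block, and at most $n$ cross a given boundary between blocks. Hence $q\ge X/(2n)$. Since $X=2^{h^2}$ and $h\ge(\log n-2)/4$, the bound follows. □

## 6 Hardness

Theorem 2 concerns representations by blocks. To rule out other certificates, we use the successive cycles of a solution to simulate a computation, whose configuration is stored in the counter.

**Theorem 3.** *GAP-WTDSP and GAP-WTDSP$^I$ are $\mathcal Q$-complete under polynomial-time many-one reductions. They are $\mathcal Q$-hard even when $K=1$ and $\epsilon=1$. In particular, the exact decision versions of WTDSP and WTDSP$^I$ are $\mathcal Q$-hard.*

*Proof.* Membership is Proposition 1. For hardness, fix a machine that obeys the bounds of $\mathcal Q$ and an input of length $N$. By Lemmas 8 and 5, it suffices to build in polynomial time a counter system and an integer $h=O(\log N)$ such that some run costs at most 0 if and only if the machine accepts.

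**Transitions.** Encode the configurations by integers in $[0,2^\ell)$, with $\ell$ polynomial in $N$. Let 0 be a new starting configuration that leads to the original one. Add a configuration that is entered from the accepting ones and that leads to itself and to 0. No other transition enters 0. For every $R$ that exceeds the time bound by at least 3, the machine accepts if and only if some sequence of exactly $R$ transitions leads from 0 to 0.

We describe a transition by binary variables $y_0,\dots,y_{L-1}$. The first $\ell$ are the bits of a configuration $c^-=\sum_{i<\ell}2^iy_i$, and the next $\ell$ are the bits of a configuration $c^+$. The others include the gate values of a polynomial-size circuit that checks that $c^-\to c^+$ is a transition. They also include variables $z_{ab}$ for the products $y_ay_b$, $a<b<\ell$.

All these conditions can be written as linear equations in binary variables. Negation is linear, and $z=yy'$ holds if and only if $y+y'=2z+z'$ for some binary $z'$. As in the classical reduction to the knapsack problem [9], we combine the equations with the powers of a large integer into a single one,
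$$H(y):=H_*+\sum_iH_iy_i=0,$$
whose coefficients are integers of polynomial length. Thus $H(y)=0$ implies that $c^-\to c^+$ is a transition and that $z_{ab}=y_ay_b$. Conversely, every transition extends to a solution of $H(y)=0$.

Adding unused variables, we take $L$ to be a power of two. We choose $h=O(\log N)$ so that $R=X/L$ is an integer that exceeds the time bound by at least 3. Finally, set
$$\bar H=2^{\ell+1}\sum_i|H_i|,\qquad U=16R\bar H+2^{\ell+3}.$$

**The counter system.** Its nodes are $0,\dots,L-1$, with base 0. Two arcs lead from $i$ to $i+1 \bmod L$, one for each value of $y_i$. A run therefore consists of $R$ rounds, numbered from 0, and each round chooses a vector $y$.

The increment of an arc that leaves $i$ is $y_i$ times the coefficient of $y_i$ in $c^+-c^-+UH(y)$. The constant $UH_*$ is added to both arcs that leave $L-1$. If $Z_r$ denotes the counter at the start of round $r$, then
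$$Z_{r+1}=Z_r+c_r^+-c_r^-+UH(y^r),\qquad Z_0=Z_R=0. \tag{8}$$

The cost of an arc that leaves $i$ with increment $s$ is the sum of the following terms:

- (a) $-\frac{k-i}{L}\,(2sS+s^2)$, for every arc;
- (b) $4^i-2^{i+1}S$, if $i<\ell$ and $y_i=1$;
- (c) $2^{b+1}UH_a$, if $y_i$ is the variable $z_{ab}$ and $y_i=1$.

**The cost of a run.** In round $r$ we have $(k-i)/L=r$, so the terms (a) add up to $-r(Z_{r+1}^2-Z_r^2)$. Summing by parts and using $Z_0=Z_R=0$, their total over the run is $\sum_{r<R}Z_r^2$.

At node $b<\ell$ of round $r$, the counter equals $Z_r+\sum_{a<b}(UH_a-2^a)y_a$. The terms (b) of that round therefore add up to
$$-2c_r^-Z_r+(c_r^-)^2-U\sum_{a<b<\ell}2^{b+1}H_ay_ay_b.$$
Including the terms (c), the cost of the run is
$$\sum_{r<R}(Z_r-c_r^-)^2+U\sum_{r<R}\Delta_r,\qquad\text{where}\quad \Delta_r=\sum_{a<b<\ell}2^{b+1}H_a\,(z^r_{ab}-y^r_ay^r_b). \tag{9}$$
We always have $|\Delta_r|\le\bar H$, and $\Delta_r=0$ if $H(y^r)=0$.

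**Correctness.** If the machine accepts, a sequence of $R$ transitions from 0 to 0 gives a run with $H(y^r)=0$ and $Z_r=c_r^-$ for all $r$. Its cost is 0.

Conversely, consider a run of cost at most 0, and suppose that $H(y^r)\ne0$ for some $r$. By (8), $|Z_{r+1}-Z_r|\ge U-2^\ell$. So $|Z_{r'}|\ge(U-2^\ell)/2$ for some $r'\in\{r,r+1\}$, and $r'<R$ because $Z_R=0$. It follows that $|Z_{r'}-c^-_{r'}|\ge U/4$. The cost (9) is then at least $U^2/16-UR\bar H>0$, a contradiction.

Hence $H(y^r)=0$ for all $r$, and (9) forces $Z_r=c_r^-$ for all $r<R$. By (8), $Z_{r+1}=c_r^+$. Thus $Z_0,\dots,Z_R$ are the configurations of a sequence of transitions from 0 to 0, and the machine accepts. □

**Corollary 1.** *If the decision version of WTDSP or WTDSP$^I$ is in $\mathcal{NP}$, even for $K=1$, then $\mathcal Q=\mathcal{NP}$ and unsatisfiable 3-CNF formulas on $\nu$ variables can be recognized in nondeterministic time $2^{O(\sqrt\nu)}$. If it can be solved in nondeterministic time $N^{o(\log N)}$, these formulas can be recognized in nondeterministic time $2^{o(\nu)}$.*

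*Proof.* The equality of the classes follows from Theorem 3. Given a formula, remove repeated clauses and pad it with $2^{\lceil\sqrt\nu\rceil}$ symbols. Exhaustive search shows that the padded unsatisfiable formulas form a language in $\mathcal Q$. Theorem 3 reduces this language to instances of length $2^{O(\sqrt\nu)}$, and both time bounds follow. □

Either conclusion would refute the nondeterministic analogue of the exponential time hypothesis; see [2] for hypotheses of this kind.

Two questions remain open. One is the constant in the exponent of the number of blocks, which lies between $1/16$ and $1$. The other is whether the exact decision problem belongs to $\mathcal Q$, since exact evaluation may involve numbers with exponentially many bits.
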